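# Difference-in-Differences with Multiple Events at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When confounding events always occur within a few periods of the target event, Double DiD soon runs out of control groups. This paper asks how precisely the target effect can be estimated after that. Under additive and parallel treatment effects, I show that one polynomial, computed from the lags between the events, gives the answer. Long-run effects are identified if and only if it is nonzero, and its roots determine the minimax rate for any number of events. With two events, a varying lag and persistent errors, the minimax risk of the event-study effect at horizon $e$ is asymptotically $\sigma^2e^3/(3N\operatorname{Var}(\text{lag}))$. Robustness to cohort heterogeneity costs nothing to first order. With three events, the risk can grow exponentially. If three interventions are given in random order in periods 0, 1 and 2, it is cubic in the horizon. If the last is delayed to period 3, it is of order about $2.15^e$.

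&nbsp;

As overdose deaths rose, many U.S. states passed a naloxone access law and a Good Samaritan law in quick succession (Griffin et al., 2023). Suppose that every adopting state had passed the second law one or two years after the first. Could we learn what the first law does after ten years, when no state has had it alone for more than two? The Double DiD estimator of Tsai (2024) cannot tell us, because it needs units that have experienced one event and not yet the other. If the events are at most $L$ periods apart, it stops before horizon $L$.

This paper determines what can be learned beyond that horizon. I keep Tsai's first stage and replace the second by *Relay DiD*, which passes a comparison along successive cohorts until it reaches an untreated one. Its weights come from a *separating polynomial* $q$ that depends only on the lags between the events. I show that Relay DiD attains the minimax rate, and that this rate is exponential in the horizon exactly when $q$ has a root inside the unit circle. For a class of designs that includes every two-event design with a varying lag, I also find the exact constant.

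I apply the results to the scheduling of rollouts. Two events never produce an exponential rate. Three events do so in almost every design with three lag profiles, and whenever their order is randomized over unevenly spaced dates.

The closest work separates events using not-yet-exposed controls. Besides Tsai (2024), it includes de Chaisemartin and D'Haultfœuille (2023) and, for recurrent events, Norris Keiller (2026). These methods need such controls at the horizon of interest. Borusyak, Jaravel and Spiess (2024) characterize efficient estimators under linear restrictions on effects, but do not study how their variance grows when events co-occur. Griffin et al. (2023) study that variance by simulation, for effects of known shape, and emphasize the length of the gap between policies. With unknown dynamics, I find that the average gap drops out of the leading term and only its dispersion matters.

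Several ideas come from other fields. With two events, the relay is the connectedness argument for two-way layouts, whose precision Jochmans and Weidner (2019) study. Hansen (1983), Zhang (1998) and Yin et al. (2009) use variation in lags to separate overlapping brain responses with common waveforms, a problem known to be ill-conditioned at low frequencies. Polynomial inverses and Smith forms are standard for convolutional codes (Massey and Sain, 1968; Forney, 1970). Instability from roots inside the unit circle, and its cure by backward inversion, are familiar in control (Devasia, Chen and Paden, 1996). To my knowledge, the minimax rates, the constant and the classification of designs below are new.

## 1 Setup

Consider periods $t=1,\dots,T$ and $K\ge2$ absorbing events, of which event 1 is the target. A unit with event dates $(G^1,\dots,G^K)$ belongs to *cohort* $g=G^1$ and has *lag profile* $s$, where $s^d=G^d-G^1$. I condition on the dates and call $(g,s)$ a cell.

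**Assumption 1 (Co-occurring Events).** *The profiles form a finite set $\mathcal S$, with $L=\max_{s,d}|s^d|$. The cohorts form an interval $\mathcal G\subset\{L+2,\dots,T-L\}$. Cell $(g,s)$ has $np_s$ units, where $p_s>0$ and $\sum_sp_s=1$. At least $n$ further units never experience any event.*

**Assumption 2 (Sampling).** *Units are independent, and identically distributed within each cell and within the never-treated group. The covariance matrix of $(Y_t-Y_{t-1})_{t=2}^T$ has eigenvalues at most $\sigma^2$.*

This allows random-walk errors. Theorem 2 also treats purely transitory errors.

Let $ATT(g,s,t)$ be the average effect in period $t$ of all the events of cell $(g,s)$, relative to no event. Let $ATT^d(g,s,t)$ be the average effect of event $d$ alone, at its actual date.

**Assumption 3 (No Anticipation and Parallel Trends).** *$ATT^d(g,s,t)=0$ for $t<g+s^d$. Mean untreated outcomes have the same increments in every cell and in the never-treated group.*

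**Assumption 4 (Additive Effects).** *$ATT(g,s,t)=\sum_dATT^d(g,s,t)$.*

**Assumption 5 (Parallel Treatment Effects).** *$ATT^d(g,s,t)-ATT^d(g,s,t-1)$ depends on the cell only through the date $g+s^d$ of event $d$.*

Tsai imposes parallel effects only against cohorts that have not yet experienced the other event. Assumption 5 extends this to all cohorts. Some extension is unavoidable, since that version is vacuous once no such cohort remains.

Together, the assumptions give

$$ATT(g,s,t)=\sum_{d=1}^K\tau^d(g+s^d,t),\qquad \tau^d(h,t)=0\ \text{ for }t<h. \tag{1}$$

The effects $\tau^d(h,t)$ are otherwise unrestricted across dates $h$ and periods $t$. I call them *homogeneous* if they depend only on $d$ and $t-h$.

For an interval $W=\{g_0,\dots,g_1\}$ of $J$ cohorts, containing $N=nJ$ units, the target parameter is

$$\theta_e=\frac1J\sum_{g\in W}\tau^1(g,g+e).$$

For $J=1$ this is a group-time effect, and for large $J$ it is an event-study average (Callaway and Sant'Anna, 2021). Its minimax risk is

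$$R(e)=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta_e)^2.$$

The infimum is over all estimators, and the supremum is over all distributions satisfying the assumptions.

Throughout, the rollout continues up to the periods of interest: $\mathcal G$ contains $\{g_0-b,\dots,g_1+e+b\}$ for a sufficiently large constant $b$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(\mathcal S,p)$ unless stated otherwise.

## 2 Identification

### 2.1 A Relay of Control Groups

Take two events with lag 1 or 2, and label profiles by their lag. Cells $(c,2)$ and $(c+1,1)$ experience event 2 on the same date. The difference of their combined effects is therefore $\tau^1(c,t)-\tau^1(c+1,t)$. Summing until the cohort is not yet treated gives

$$\tau^1(g,t)=\sum_{c=g}^{t}\big[ATT(c,2,t)-ATT(c+1,1,t)\big].$$

This identifies the effect at every horizon, although each link adds noise. With more events, a link can also amplify the noise of the other links.

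### 2.2 The Separating Polynomial

Let $\Lambda=\mathbb R[z,z^{-1}]$ be the ring of Laurent polynomials, and let $\mathbf u_d$ be the $d$th unit row vector. Define the $|\mathcal S|\times K$ matrix

$$M(z)=\big(z^{s^d}\big)_{s,d}.$$

The elements $a\in\Lambda$ for which $a\mathbf u_1$ is a $\Lambda$-combination of the rows of $M$ form an ideal. If this ideal is zero, set $q=0$. Otherwise it has a unique generator $q$ that is a polynomial with $q(0)=1$. I call $q$ the *separating polynomial*. It comes with a row vector $w$ over $\Lambda$ such that

$$w(z)M(z)=q(z)\mathbf u_1. \tag{2}$$

Thus $w$ is a comparison of cells that removes every confounder, and $q$ is the least distortion of the target effect that such a comparison can leave. Both can be computed from the Smith form of $M$. The lower bounds rest on a dual description.

**Lemma 1.** *If $q=0$, there is a polynomial vector $A$ with $MA=0$ and $A_1\neq0$. If $q\ne0$, then $q(1)=0$, and there is a vector $A$ of rational functions with no pole at zero such that $MA$ is polynomial and $A_1=z^\nu/q$ for some $\nu\geq0$.*

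Proofs are in Appendix A. When $q\neq 0$, expand $w_s(z)/q(z)=\sum_j\phi_s(j)z^j$ in increasing powers of $z$.

**Theorem 1.** *If $q=0$, then $\theta_e$ is not identified for any sufficiently large $e$. If $q\ne0$, it is identified for every $e$, by*

$$\tau^1(g,g+e)=\sum_{s\in\mathcal S}\ \sum_{j\le e+L}\phi_s(j)\,ATT(g+j,s,g+e). \tag{3}$$

## 3 Aggregation, Estimation, and Inference

Estimate $ATT(c,s,t)$ by the DiD of cell $(c,s)$ against the never-treated, with base period $c-L-1$. Relay DiD inserts these estimates in (3) and averages over $g\in W$. It is unbiased. It is also a fixed linear combination of cell means, so for fixed $T$ the usual normal inference applies as $n\to\infty$.

### 3.1 The Minimax Rate

Suppose that $q\ne0$, and write

$$\frac1{q(z)}=\sum_{j\ge0}\psi_jz^j,\qquad \Psi_j=\sum_{i\le j}\psi_i,\qquad Q(e)=\sum_{j\le e}\psi_j^2,\qquad \tilde Q(e)=\sum_{j\le e}\Psi_j^2.$$

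Let $\rho\le1$ be the smallest modulus of a root of $q$. Let $m$ and $\tilde m$ be the largest multiplicities among the roots of modulus $\rho$ of $q$ and of $(1-z)q$, respectively.

Call the errors *transitory* if the eigenvalue bound in Assumption 2 is placed instead on the levels $(Y_t)$, net of a unit effect. In that case Relay DiD uses the average of periods $1,\dots,c-L-1$ as its base.

**Theorem 2.** *Let $q\neq0$. For all sufficiently large $e$, $NR(e)/\sigma^2$ has the following exact order, and Relay DiD attains it.*

| Case | Order | If $\rho=1$ | If $\rho<1$ |
|---|---|---|---|
| (a) $J=1$ | $\sum_{k\le e}Q(k)$ | $e^{2m}$ | $e^{2m-2}\rho^{-2e}$ |
| (b) $J\ge e$ | $\tilde Q(e)$ | $e^{2\tilde m-1}$ | $e^{2m-2}\rho^{-2e}$ |
| (c) transitory errors, any $J$ | $Q(e)$ | $e^{2m-1}$ | $e^{2m-2}\rho^{-2e}$ |

*With $N$ replaced by $n|\mathcal G|$, the lower bounds in (b) and (c) hold even if effects are known to be homogeneous.*

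Exponential growth is therefore a property of the design. It appears under both error models, and it also affects a conventional regression with a full set of event-time indicators for each event.

### 3.2 The Cubic Law

Since $q(1)=0$, the best possible order in case (b) is $e^3$. To find its constant, let $\Omega$ be the covariance matrix of $(s^2,\dots,s^K)$ under $p$, and define

$$v=\min_{\gamma_2+\dots+\gamma_K=1}\operatorname{Var}\Big(G^1-\sum_{d\ge2}\gamma_dG^d\Big).$$

This is the variation in the target date that the other dates leave unexplained. With two events it is the variance of the lag.

**Theorem 3.** *Suppose that $\Omega$ is nonsingular, that $q\ne0$ has no root inside the unit circle, and that its roots on the circle are simple. Then, as $e\to\infty$ and $J/e\to\infty$,*

$$R(e)=\frac{\sigma^2e^3}{3Nv}\Big(1+O\Big(\frac1e+\frac eJ\Big)\Big).$$

*Relay DiD attains this for a choice of $w$ that depends only on $(\mathcal S,p)$. If $|\mathcal G|/J\to1$, the minimax risk under homogeneous effects has the same leading term.*

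Without a confounder, and with a large control group, the corresponding variance is about $\sigma^2e/N$. Co-occurrence thus multiplies the standard error by about $e/\sqrt{3v}$. Delaying a confounder by the same amount for every unit leaves this factor unchanged. So does assuming away cohort heterogeneity.

### 3.3 Bounded Effects and Heterogeneous Impacts

One might suspect that the lower bounds rely on implausibly large effects. Let $R_B(e)$ be the minimax risk when all $|\tau^d(h,t)|\le B$.

**Theorem 4.** *(a) In every design, for $J\ge e\ge2$,*

$$R_B(e)\ge C^{-1}\min\{\sigma^2e^3/N,\ B^2\}.$$

*(b) Let $q\neq0$, $\rho<1$, $J=1$ and $e\ge2$. Let $H=g_0-\min\mathcal G$ be the number of older cohorts. Let $r<1$ exceed the modulus of every root of $q$ inside the unit circle, and let $m_1$ be the largest multiplicity of a root on the circle. Then, with $C$ depending also on $r$,*

$$\frac1C\min\Big\{\frac{\sigma^2\rho^{-2e}}{ne^{C}},\ \frac{B^2\rho^{2H}}{H^{C}}\Big\}\le R_B(e)\le C\Big(\frac{\sigma^2e^{2m_1}}{n}+B^2r^{2H}\Big).$$

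In an exponential design, then, even bounded effects of the earliest cohorts can be estimated consistently only up to horizons of order $\log n$. A cohort with a large enough multiple of $\log n$ predecessors regains a polynomial rate. The estimator that achieves this runs the unstable part of the relay toward older, already treated cohorts, and accepts a small bias.

Assumption 5 also restricts the effect on impact, at $t=g+s^d$, which Double DiD does not need. Say that *impacts are free* if the assumption is imposed only for $t>g+s^d$. The target $\theta_e$ is then the average of $\sum_sp_sATT^1(g,s,g+e)$ over $W$. Every lower bound above remains valid in this larger model.

**Theorem 5.** *Let $K=2$, let impacts be free, and suppose that no lag is zero. With at most two distinct lags, no group-time effect at a horizon $e\ge L$ is identified. With three or more, every horizon is identified, and Theorem 2(a), Theorem 2(b) and the leading term in Theorem 3 continue to hold.*

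## 4 Application: Scheduling a Rollout

The separating polynomial can be computed before any outcome is observed, so it can guide the choice of a schedule. The orders below refer to case (b) of Theorem 2.

**Corollary 1.**

*(a) Suppose that, for each confounder, two profiles differ only in the date of that confounder. Then Theorem 3 applies. This covers every two-event design with a nonconstant lag.*

*(b) Suppose that the events occupy relative dates $0=a_1<\dots<a_K$, with all $K!$ orders equally frequent. The risk is polynomial in $e$ if $P(z)=\sum_kz^{a_k}$ is a product of cyclotomic polynomials, and exponential otherwise. For $K=3$ it is polynomial if and only if $a_3=2a_2$, and then Theorem 3 applies with $v=3a_2^2/2$.*

*(c) Let $K=3$, and draw the six lags of three profiles independently and uniformly from $\{-L_0,\dots,L_0\}$. With probability at least $1-C/L_0$, for an absolute constant $C$, all horizons are identified and the risk is exponential.*

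*(d) Suppose that the events occur in a fixed order at equal intervals, and that the interval takes the values $1,\dots,K$ across units. Then $q=\prod_{j<K}(1-z^j)$ and $R(e)\asymp\sigma^2e^{2K-1}/N$.*

To illustrate (b), take three interventions in random order:

| Dates | $q(z)$ | $\psi_0,\psi_1,\dots$ | $NR(e)/\sigma^2$ |
|---|---|---|---|
| $0,1,2$ | $1-z^3$ | $1,0,0,1,0,0,1,\dots$ | $\sim 2e^3/9$ when $J/e\to\infty$ |
| $0,1,3$ | $(1-z)(1+z+z^3)$ | $1,0,1,-1,2,-2,4,-5,8,-11,17,\dots$ | $\asymp(2.147\ldots)^e$ |

The second schedule puts the events further apart, yet its polynomial has a root at $-0.6823\ldots$. At long horizons, the required sample size more than doubles per period.

## 5 Discussion

The effects of co-occurring events can be separated long after the last singly treated unit has disappeared. The cost is polynomial in the horizon with two events and can be exponential with three. A designer can rule out the exponential case by varying the date of each confounder separately.

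The results require a continuing rollout with a stable distribution of lags. They also rely on additivity and parallel effects at every link of the relay, so violations can accumulate just as noise does. I have found the exact constant only in the cubic case, and the bounds in Theorem 4(b) do not match in general. Covariates and lag distributions that change across cohorts are left open.

## Appendix A Proofs

Write $[z^k]f$ for a coefficient of $f$, $\|f\|$ for the Euclidean norm of its coefficients, and $\Delta$ for the first difference in $t$. The exponents of $w$ lie in some interval $[-b_0,b_0]$, and I take $b>b_0+L$.

### A.1 Proof of Lemma 1

Since $\Lambda$ is a principal ideal domain, $M$ has a Smith form $M=UDV$. Here $U$ and $V$ are invertible over $\Lambda$, and the only nonzero entries of $D$ are the diagonal entries $D_1,\dots,D_k$. Put $f=\mathbf u_1V^{-1}$. Then $a\mathbf u_1$ is a $\Lambda$-combination of the rows of $M$ if and only if

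$$af_i\in D_i\Lambda\ \text{ for } i\le k,\qquad af_i=0\ \text{ for } i>k.$$

If $f_i\ne0$ for some $i>k$, then $q=0$. The $i$th column of $V^{-1}$, times a power of $z$, is the required $A$.

Otherwise $q\ne0$, since $a=\prod_iD_i$ qualifies. Substituting $A=V^{-1}x$ shows that

$$\mathcal F:=\{A_1: A\in\mathbb R(z)^K,\ MA\in\Lambda^{\mathcal S}\}=\sum_{i\le k}(f_i/D_i)\Lambda.$$

As a finitely generated $\Lambda$-submodule of $\mathbb R(z)$, $\mathcal F$ has a single generator. It contains 1, by taking $A=\mathbf u_1'$. Hence $\mathcal F=(1/a_*)\Lambda$ for some $a_*\in\Lambda$. The ideal that defines $q$ is $\{a:a\mathcal F\subset\Lambda\}=a_*\Lambda$, so $1/q\in\mathcal F$. Multiplying the corresponding $A$ by $z^\nu$ removes all poles at zero.

Finally, every entry of $M(1)$ is one. The first two columns of (2) therefore give $q(1)=\sum_sw_s(1)=0$. ∎

### A.2 Proof of Theorem 1

Fix $t=g+e$. Set $\tau^d(h,t)=0$ for dates $h$ at which no unit experiences event $d$, and use (1) to define $ATT(c,s,t)$ for every integer $c$. Let

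$$X_d(z)=\sum_{k\ge0}\tau^d(t-k,t)z^k,\qquad y_s(z)=\sum_{k\ge-L}ATT(t-k,s,t)z^k.$$

Equation (1) says that $y=MX$. If $q\neq0$, then (2) gives $X_1=\sum_s(w_s/q)y_s$, and the coefficient of $z^e$ is (3). It involves only cohorts in $\mathcal G$, whose combined effects are identified by Assumptions 3 and 4.

If $q=0$, take $A$ from Lemma 1 and $k_0$ with $[z^{k_0}]A_1\ne0$. For $e\ge k_0$, add $z^{e-k_0}A$ to $X$ in the single period $g_0+e$. This changes $\theta_e$ and no combined effect. ∎

### A.3 Proof of Theorem 2

I use two standard facts.

**Claim 1.** *Let $\tau$ be an array as in (1), with target value $\theta\neq0$ and largest absolute entry $\bar\tau$. Put $I=\sum_{g,s,t}np_s\,\Delta ATT(g,s,t)^2$. Then*

$$R(e)\ge\sigma^2\theta^2/I,\qquad R_B(e)\ge C^{-1}\theta^2\min\{\sigma^2/I,\ B^2/\bar\tau^2\}.$$

*For transitory errors, the same holds with levels in place of increments in $I$.*

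*Proof.* Take effects $x\tau$ with $x\in\mathbb R$, and untreated outcomes with independent $N(0,\sigma^2)$ increments, or levels in the transitory case. A sufficient statistic for $x$ is distributed as $N(x,\sigma^2/I)$, so the minimax risk for $x$ is $\sigma^2/I$. For the second bound, compare $x=0$ with $x=\min\{\sigma/\sqrt I,B/\bar\tau\}$. Their Kullback–Leibler divergence is at most $1/2$, so Le Cam's two-point bound applies. ∎

**Claim 2.** *We have $|\psi_j|\le C(j+1)^{m-1}\rho^{-j}$ and $Q(e)\asymp\sum_{j=0}^e(j+1)^{2m-2}\rho^{-2j}$. The same holds for $\Psi_j$, $\tilde Q$ and $\tilde m$.*

*Proof.* Partial fractions give

$$\psi_j=j^{m-1}\rho^{-j}\Big(\sum_{l=1}^k\gamma_l\zeta_l^j+o(1)\Big),$$

with distinct $\zeta_l$ of modulus one and nonzero $\gamma_l$. This gives the upper bounds. The Vandermonde matrix of the $\zeta_l$ is invertible, so the sum of $|\sum_l\gamma_l\zeta_l^j|^2$ over any $k$ consecutive $j$ is bounded away from zero. This gives the lower bound. For $\Psi_j$, replace $q$ by $(1-z)q$. ∎

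Claim 2 yields the last two columns of the table. It also shows that a bounded shift of $e$ does not change any of the orders.

**Upper bounds.** Suppose a statistic puts weights $\omega(c,s,t)$ on the increments of the cell means. By Assumption 2, cell $(c,s)$ contributes at most $\sigma^2\sum_t\omega(c,s,t)^2/(np_s)$ to its variance. For Relay DiD,

$$\omega(c,s,c+k)=\frac1J\sum_{\substack{j\in c-W\\-b_0\le j\le e-k}}\phi_s(j),\qquad -L\le k\le e+b_0, \tag{4}$$

and the other weights are zero.

The first column of (2) gives $\sum_sw_s/q=1$. The never-treated therefore enter only through the average over $g\in W$ of their change from $g-L-1$ to $g+e$. The absolute weights on their increments are at most $(e+L+1)/J$ and sum to $e+L+1$. They contribute $O(\sigma^2e/n)$ if $J=1$ and $O(\sigma^2e^2/N)$ in general, which is negligible in (a) and (b) respectively.

(a) Since $\phi_s$ is a fixed finite convolution of $\psi$, we have $\sum_{j\le k}\phi_s(j)^2\le CQ(k+b_0)$. By (4), the sum of squared weights is $\sum_s\sum_{k\le e+L}\sum_{j\le k}\phi_s(j)^2$, which has the claimed order.

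(b) The sum in (4) runs over an interval, so it is a difference of two partial sums of $\phi_s$. These partial sums are finite convolutions of $\Psi$. With $i=e-k+b_0$, Claim 2 gives

$$|\omega(c,s,c+k)|\le CJ^{-1}(i+1)^{\tilde m-1}\rho^{-i}.$$

Each cohort thus contributes $O(\sigma^2\tilde Q(e)/(nJ^2))$, and $J+e+O(1)=O(J)$ cohorts are used.

(c) Now consider weights on levels. Outside the base periods, cell $(c,s)$ has weight $\phi_s(c-g)/J$ in period $g+e$, for $g\in W$ with $c-g\le e+L$. Over all cells, the squares sum to $O(Q(e)/J)$. A cell has at most $c-g_0+b_0+1\le c-L-1$ such weights, and their total is spread evenly over its $c-L-1$ base periods. By Cauchy–Schwarz, the base periods at most double the sum of squares.

For the never-treated, the end periods give a sum of squares $1/J$. The base periods give $J^{-2}\sum_{g,g'\in W}(\max(g,g')-L-1)^{-1}\le2/J$. Their contribution is therefore $O(\sigma^2/N)$.

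**Lower bounds.** Take $A$ from Lemma 1. Given polynomials $f_t$, define an array by

$$\Delta\tau^d(t-k,t)=[z^k]\,f_tA_d,\qquad k\ge0.$$

Then $\Delta ATT(t-k,s,t)=[z^k]f_t(MA)_s$. Because $MA$ is a fixed polynomial vector, $I\le Cn\sum_t\|f_t\|^2$. Polynomials not specified below are zero.

(a) For $\nu\le k\le e$, let $f_{g_0+k}=\sum_{i=0}^{k-\nu}\psi_{k-\nu-i}z^i$. Since $A_1=z^\nu/q$,

$$\theta=\sum_t\|f_t\|^2=\sum_{k=\nu}^eQ(k-\nu).$$

(b) Let $f_t=\sum_{i=0}^{e-\nu}\Psi_{e-\nu-i}z^i$ for $g_0\le t\le g_1+e$. Then $\theta=\tilde Q(e-\nu)$ and $I\le Cn(J+e)\theta$.

(c) Define levels, instead of increments, by $[z^k]f_tA_d$. Let $f_t=\sum_{i=0}^{e-\nu}\psi_{e-\nu-i}z^i$ for $t\in W+e$. Then $\theta=Q(e-\nu)$ and $I\le CnJ\theta$.

In each case Claim 1 gives the bound. In (b) and (c), using the same polynomial in every period makes the array homogeneous, with the same $\theta$ and with $I\le Cn|\mathcal G|\theta$. ∎

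### A.4 Proof of Theorem 3

Let $\tilde s$ be $(s^2,\dots,s^K)'$ minus its mean under $p$, and put $x_s=p_s\tilde s'\Omega^{-1}\mathbf 1$. Then

$$\sum_sx_s=0,\qquad \sum_sx_ss^d=1\ \ (d\ge2),\qquad \sum_s\frac{x_s^2}{p_s}=\mathbf 1'\Omega^{-1}\mathbf 1=\frac1v.$$

**Choice of $w$.** Let $\kappa=-q'(1)\ne0$. I show that (2) has a solution with $w(1)=\kappa x$.

Let $\tilde M(z)$ be the matrix over $\Lambda$ whose first column is all ones and whose other entries are $(1-z^{s^d})/(1-z)$. The rows of $\tilde M(1)$ are $(1,s^2,\dots,s^K)$, so it has full column rank. Any solution $w^0$ of (2) satisfies $w^0(1)\tilde M(1)=(0,\kappa,\dots,\kappa)$. Hence $\xi=\kappa x-w^0(1)$ satisfies $\xi\tilde M(1)=0$.

With $E(z)=\tilde M(1)'\tilde M(z)$, define

$$\eta(z)=\xi\,\frac{\det E(z)\,\mathrm{Id}-\tilde M(z)\operatorname{adj}E(z)\,\tilde M(1)'}{\det E(1)}.$$

Then $\eta(1)=\xi$ and $\eta\tilde M=0$, so $\eta M=0$. Take $w=w^0+\eta$.

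**Upper bound.** The partial sums of $\phi_s$ are the coefficients of $w_s/((1-z)q)$. After subtracting $x_s/(1-z)^2$, this function has at most simple poles on the unit circle and no nonzero pole inside it. So $\sum_{i\le j}\phi_s(i)=x_sj+O(1)$ for $j\geq -b_0-1$. By (4),

$$J|\omega(c,s,c+k)|\le|x_s|(e-k)+O(1).$$

Each of the $J+e+O(1)$ cohorts used therefore contributes at most

$$\frac{\sigma^2}{nJ^2}\Big(\frac{e^3}{3v}+O(e^2)\Big).$$

The never-treated add $O(\sigma^2e^2/N)$.

**Lower bound.** Let $\gamma$ attain $v$ and put $\beta=(1,-\gamma_2,\dots,-\gamma_K)'$. Then $\sum_d\beta_d=0$, and $\beta's$ has variance $v$. Denote its mean by $\mu$.

Let $f(x)=e-x$ on $[0,e]$ and zero elsewhere, and let $F(x)=\int_{-\infty}^xf$. In periods $g_0\le t\le g_1+e$, set

$$\Delta\tau^d(t-k,t)=\beta_dF(k)+\mu f(k)\,\mathbf 1\{d=1\},$$

and set the other increments to zero. Then $\theta=e^3/3+O(e^2)$. In those periods,

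$$\Delta ATT(t-k,s,t)=\sum_d\beta_dF(k-s^d)+\mu f(k).$$

This vanishes for $k<-L$ and for $k>e+L$, and it is $O(e)$ for $|k|\le L$. For the remaining $k$ it equals $(\mu-\beta's)f(k)+O(1)$, because $f$ is 1-Lipschitz on $[0,\infty)$. Hence

$$I\le n(J+e)\big(ve^3/3+O(e^2)\big),$$

and Claim 1 gives the result. Using these increments in every period gives a homogeneous array, with $|\mathcal G|$ in place of $J+e$. ∎

### A.5 Proof of Theorem 4

(a) Let $F(k)=\max\{0,\min(k,e-k)\}$. In periods $g_0\le t\le g_1+e$, give event 1 the increment $F(k)$ and event 2 the increment $-F(k)$, where $k$ is the time since that event. All other increments are zero. Then $\theta=\bar\tau\asymp e^2$. In each period the combined increments are at most $L$ in absolute value, and they vanish outside $O(e)$ cohorts. So $I=O(Ne)$, and Claim 1 applies.

(b) **Lower bound.** Let $\zeta$ be a root of $q$ of modulus $\rho$, and take $A$ from Lemma 1. The pole at $\zeta$ contributes a term $x_k=\pi(k)\zeta^{-k}$ to $[z^k]A$, where $\pi$ is a vector of polynomials with $\pi_1\neq0$.

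Because $MA$ is polynomial and distinct exponential terms are linearly independent,

$$\sum_dx^d_{k-s^d}=0\qquad\text{for all }s\in\mathcal S,\ k\in\mathbb Z.$$

This relation survives shifting and rescaling the sequence, so assume $x^1_0=1$.

In the single period $t=g_0+e$, set $\Delta\tau^d(t-k,t)=\operatorname{Re}x^d_{k-e}$ for $k\ge0$. Then $\theta=1$. Only $k\le e+H+L$ occurs in the design, so $\bar\tau\le CH^C\rho^{-H}$. The combined increments vanish unless $|k|\le L$, where they are $O(e^C\rho^e)$. Claim 1 gives the bound.

**Upper bound.** Factor $q=q_{\rm in}q_{\rm out}$, where $q_{\rm in}$ collects the roots inside the unit circle. Expand $1/q_{\rm in}=\sum_{i\ge0}\gamma_iz^{-i}$ at infinity, so that $|\gamma_i|\le Cr^i$. Let $\Gamma$ be this series truncated at $i=H-b_0$. Then $\Gamma q_{\rm in}=1-\varepsilon$, where $\varepsilon$ is a Laurent polynomial whose absolute coefficients sum to $O(r^H)$.

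In (3), use the coefficients of $\Gamma w_s/q_{\rm out}$ in place of $\phi_s$. They vanish for $j<-H$, so only available cohorts are used. In the notation of A.2, the estimator has mean $[z^e](1-\varepsilon)X_1$, and hence bias $O(Br^H)$.

The new coefficients are $O((j+1)^{m_1-1})$ for $j\ge0$ and $O(r^{|j|})$ for $j<0$. The one at $j$ multiplies a change over $e+L+1-j$ periods. The treated cells therefore contribute variance $O(\sigma^2e^{2m_1}/n)$. The weights on the changes of the never-treated are the coefficients of $1-\varepsilon$, and they contribute $O(\sigma^2(e+r^{2H}H)/n)=O(\sigma^2e/n)$. ∎

### A.6 Proof of Theorem 5

Write $ATT^d(g,s,t)=\tau^d(g+s^d,t)+\iota^d(g,s)\mathbf 1\{t\ge g+s^d\}$, where $\tau^d(h,h)=0$ and the impacts $\iota^d$ are arbitrary. Label profiles by their lag $\ell$. Fix $t$ and let $X_d=\sum_{k\ge1}\Delta\tau^d(t-k,t)z^k$. The combined increments in period $t$ have generating functions

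$$y_\ell=X_1+z^\ell X_2+\alpha_\ell+\beta_\ell z^\ell,\qquad \alpha_\ell=\iota^1(t,\ell),\quad\beta_\ell=\iota^2(t-\ell,\ell).$$

**At most two lags.** Let the lags be $\ell_1<\ell_2$, adjoining $-\ell$ if there is only one lag $\ell$. Put $D=\ell_2-\ell_1$.

- If $\ell_2>0$, take $t=g+\ell_2$, $X_1=-z^{\ell_2}/(1-z^D)$, $X_2=z^D/(1-z^D)$ and $\beta_{\ell_2}=1$.
- If $\ell_2<0$, take $t=g+D$, $X_1=z^D/(1-z^D)$, $X_2=-z^{-\ell_1}/(1-z^D)$ and $\alpha_{\ell_1}=1$.

Set everything else to zero. In both cases every $y_\ell$ vanishes, while the target effect of cohort $g$ changes from period $t\le g+L$ onward.

**Three or more lags.** Suppose that every $y_\ell=0$, and pick three lags. Eliminating $X_1$ and $X_2$ gives

$$\sum_{\rm cyc}(\alpha_{\ell_3}-\alpha_{\ell_2})z^{\ell_1}+\sum_{\rm cyc}(\beta_{\ell_1}-\beta_{\ell_2})z^{\ell_1+\ell_2}=0,$$

with sums over cyclic permutations of the indices. Each sum vanishes at $z=1$, so if they are nonzero they share at least two exponents. Since no lag is zero, a shared exponent is a lag equal to the sum of the other two, that is, to $(\ell_1+\ell_2+\ell_3)/2$. At most one lag has this value.

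Both sums therefore vanish. The three $\alpha$'s equal some $\alpha$, and the three $\beta$'s equal some $\beta$. Comparing two lags gives $X_1+\alpha=X_2+\beta=0$. Since $X_1$ and $X_2$ have no constant term, they are zero, and so is every $\alpha_\ell$ and $\beta_\ell$.

This argument holds for arbitrary formal series, and each coefficient of $y_\ell$ is a finite linear form in the unknowns. A finite linear form that vanishes on the common kernel of such forms lies in their span. Hence each impact at date $t$ is a finite combination, not depending on $t$, of the period-$t$ combined increments of nearby cohorts. Sample increments give unbiased estimators of the impacts.

The bias of Relay DiD is a known linear combination of the impacts, so subtract its estimate. For $K=2$ the $\phi_s(j)$ are bounded, by A.7(a). By (4), the correction puts weights of size $O(1)$ if $J=1$, or $O(e/J)$ if $J\ge e$, on $O(J+e)$ increments of group means. Its variance is $O(\sigma^2e/n)$ or $O(\sigma^2e^2/N)$, respectively. This is smaller than the main term by a factor of order $e$. ∎

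### A.7 Proof of Corollary 1

(a) If two profiles differ only in event $d$, by $k_d\geq1$, subtracting their rows gives a monomial times $(1-z^{k_d})\mathbf u_d$. Let $k$ be a common multiple of the $k_d$. Multiplying any row by $1-z^k$ and clearing its other entries shows that $q$ divides $1-z^k$. The differences between profiles span $\mathbb R^{K-1}$, so $\Omega$ is nonsingular.

(b) Up to monomial factors, the rows of $M$ are the permutations of $(z^{a_1},\dots,z^{a_K})$. Their sum is $(K-1)!\,P\sum_d\mathbf u_d$, and their differences include $(1-z^{a_2})(\mathbf u_1-\mathbf u_d)$ for each $d$. So $q$ divides $(1-z^{a_2})P$. Summing the columns of (2) shows that $P$ divides $q$. Thus $P$ and $q$ have the same roots off the unit circle.

The moduli of the roots of $P$ multiply to one, so either one root lies inside the circle or all lie on it. By Kronecker's theorem, a monic integer polynomial has all its roots on the circle exactly when it is a product of cyclotomic polynomials. In that case $P$ is palindromic, which for $K=3$ means $a_3=2a_2$.

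Conversely, if $a_3=2a_2$, then $q$ divides $1-z^{3a_2}$. For $\sum_d\beta_d=0$ we have $\operatorname{Var}(\beta's)=a_2^2\|\beta\|^2$. So $\Omega$ is nonsingular, and $\beta=(1,-\frac12,-\frac12)'$ gives $v=3a_2^2/2$.

(c) Write the profiles as $(0,x_i,y_i)$. Then $\det M=\sum_{i\ne j}\pm z^{x_i+y_j}$. Exclude the draws in which two of these six exponents coincide, or in which two of them sum to $\frac23\sum_i(x_i+y_i)$. These are finitely many nontrivial linear equations, each of probability at most $1/(2L_0+1)$.

For the remaining draws $\det M\ne0$, so $q\neq0$. The extreme coefficients of $\det M$ are $\pm1$, and its exponents are not symmetric about their mean. As in (b), it has a root $\zeta$ with $0<|\zeta|<1$. A nonzero null vector of $M(\zeta)$ has a nonzero first entry, because the minor $\zeta^{x_1+y_2}-\zeta^{x_2+y_1}$ is nonzero. Applying (2) to this vector gives $q(\zeta)=0$.

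(d) Here $M$ is the Vandermonde matrix with nodes $z,\dots,z^K$, so $q$ is the least common denominator of the entries of $\mathbf u_1M^{-1}$. Let $\Pi_k=\prod_{j=1}^k(1-z^j)$. By Lagrange interpolation, the $i$th entry is $\prod_{j\ne i}z^j/(z^j-z^i)$, which is a signed monomial divided by $\Pi_{i-1}\Pi_{K-i}$. Gaussian binomial coefficients are polynomials, so each of these denominators divides $\Pi_{K-1}$, with equality at $i=1$. Hence $q=\Pi_{K-1}$, $\rho=1$ and $\tilde m=K$. ∎
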